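# Ordinal Decision-Making after Transitive Closure: From Comparative Uncertainty to Possibility Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what is left of an uncertainty relation when the ordinal lifting rule of Dubois, Fargier and Prade is applied to it, and the resulting cycles are removed by transitive closure on the set of all acts. The state space is finite, and the comparison of events is only assumed complete and monotone. Consequences are linearly ordered, with a best one, a worst one and at least one other. The closure is determined exactly. Outside an explicit set of marginal acts, it is the closure of the relation lifted from a single, possibly degenerate, possibility ordering. No act is marginal on a dense scale, and no bet between the two extreme consequences is marginal on any scale. For a positive probability, the level sets of this ordering are Leitgeb's stable events. With n states, every comparison in the closure is obtained by a chain of at most 6n+1 preferences, and a linear number may be needed.

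## 1 INTRODUCTION

In Savage's framework, an act assigns a consequence in X to each state in S. Dubois, Fargier and Prade (1997) proposed to compare two acts without numbers: f is at least as good as g when the event that f does at least as well as g is at least as likely as the converse event. They observed that this *lifting* of a probability may contain Condorcet cycles. They then required strict preference to be transitive and, with further axioms, were led to possibility theory.

Later work sharpened this conclusion. Transitive strict preference forces a hierarchy of predominant events, and full transitivity forces a lexicographic rule (Fargier and Perny, 1999; Dubois et al., 2002, 2003; see also Fishburn, 1975). These results exclude cyclic relations by assumption, and so exclude most probabilities.

Social choice has another standard response to cycles, which is to take the transitive closure and declare the members of a cycle equivalent (Bordes, 1976). This accepts every uncertainty relation, remains ordinal, and restores Savage's first postulate. Which decision theory does it produce?

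One might expect nothing to survive, since in the spatial model of voting majority cycles typically fill the whole space (McKelvey, 1976). We show that what survives is a possibility ordering, up to a boundary effect that is also determined. Three consequences suffice, and no transitivity is assumed, either on acts or on events. To our knowledge this closure has not been described before.

Sections 2 and 3 define the closure and the possibility ordering. Section 4 constructs chains of preferences, and Section 5 derives the main theorems. Section 6 relates them to nonmonotonic reasoning and stable belief. Section 7 bounds the length of the chains.

## 2 FROM AN UNCERTAINTY RELATION TO A TRANSITIVE ORDERING OF ACTS

Let S have n states. Throughout, X is a linearly ordered set, finite or not, with a least element ⊥, a greatest element ⊤ and **at least three elements**. The immediate successor of ⊥ and the immediate predecessor of ⊤, when they exist, are denoted ⊥⁺ and ⊤⁻. We write [f > g] = {s : f(s) > g(s)}. The *support* of f is supp f = [f > ⊥].

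**Definition.** An *uncertainty relation* is a relation ⊵ between disjoint events such that:

- **(C)** A ⊵ B or B ⊵ A, for all disjoint A and B;
- **(M)** if A ⊵ B, A ⊆ A′, B′ ⊆ B and A′ ∩ B′ = ∅, then A′ ⊵ B′.

We write A ▷ B when B ⊵ A fails. This strict relation also satisfies (M).

**Definition (L).** f ≽ g iff [f > g] ⊵ [g > f].

Dubois et al. (1997) start from a complete preorder $\geq_U$ on events that respects inclusion. Their rule is (L) with A ⊵ B iff $\bar B\geq_U\bar A$. Thus probabilities, qualitative probabilities, belief functions and all other capacities are covered. Their possibility-driven relation is (L) with A ⊵ B iff Π(A) ≥ Π(B). We denote it by $\succeq_\Pi$.

**Definition.** f *reaches* g in ℓ steps if f = f₀ ≽ f₁ ≽ … ≽ f_ℓ = g for some acts fᵢ ∈ X^S. We write f ≽\* g if f reaches g.

The closure ≽\* is a complete preorder. The strict parts of ≽ and ≽\* are ≻ and ≻\*.

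**Example.** Take three states with probabilities 4/9, 3/9, 2/9, and X = {0,1,2}. Then

(0,1,1) ≻ (2,0,0) ≻ (1,2,0) ≻ (1,1,2) ≻ (0,2,2) ≻ (2,1,1).

Reading from right to left, the owner of (2,1,1) welcomes five exchanges and ends with the dominated act (0,1,1).

Two immediate facts are used constantly.

**Property 2.1 (exchange).** Let D ⊵ U. If g < f on D and g ≤ f outside U, then f ≽ g.

**Property 2.2 (duality).** Reversing the order of X reverses ≽ and ≽\*.

The steps constructed below are exchanges. States that are not mentioned in a step keep their consequences.

## 3 STABLE EVENTS AND THEIR POSSIBILITY ORDERING

The following notion and the nesting property are due to Leitgeb (2013, 2014) in the case of probabilities.

**Definition.** An event K is *stable* if {s} ▷ S∖K for every s ∈ K.

**Property 3.1.** Stable events are nested.

**Proof.** Let K and K′ be stable, with s ∈ K∖K′ and t ∈ K′∖K. By (M), {s} ▷ {t} and {t} ▷ {s}. This contradicts (C). □

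**Definition.** Let ∅ = K₀ ⊂ K₁ ⊂ … ⊂ K_q be the stable events. The *layers* are the sets Cᵢ = Kᵢ∖Kᵢ₋₁. The *canonical possibility distribution* is

$$\pi(s)=\frac{q+1-i}{q}\ \text{ if } s\in C_i,\qquad \pi(s)=0\ \text{ if } s\notin K_q .$$

As usual, Π(A) is the maximum of π on A, and Π(∅) = 0. Only the ordering of these numbers matters. When q = 0, π is identically zero. This degenerate case does not arise for a probability.

If q ≥ 1, put C = C₁ and R = S∖C. Write an act as (u,r), with u ∈ X^C and r ∈ X^R. The restriction of ⊵ to subsets of R is an uncertainty relation. It defines ≽ and ≽\* on X^R, which has a single element if R is empty.

**Property 3.2.** Let q ≥ 1.

1. If u ≥ v pointwise and u ≠ v, then (u,r) ≻ (v,r′) for all r and r′.
2. (u,r) ≽ (u,r′) iff r ≽ r′.
3. The layers of R are C₂, …, C_q.

**Proof.** In (1), the first act is better at some s ∈ C and is worse only within R, while {s} ▷ R. Point (2) is immediate from (L). For (3), (M) shows that A ⊆ R is stable in R iff C ∪ A is stable in S. □

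The relation ≽ need not be lexicographic along the layers. States in R may decide a conflict between states in C.

## 4 PROPERTIES OF CHAINS OF PREFERENCES

### 4.1 CLIMBING THE SCALE

A directed graph is *semicomplete* if any two distinct vertices are joined by at least one arc. We recall the classical insertion argument for such graphs (cf. Rédei, 1934).

**Property 4.1.** In a finite semicomplete graph, each vertex x starts a simple path through all the vertices reachable from x. In particular, some simple path visits every vertex.

**Proof.** Take a longest simple path from x. If it misses a reachable vertex, then some vertex v off the path receives an arc from the path. Insert v after the last vertex of the path that has an arc to v. By semicompleteness this gives a longer path, a contradiction. Finally, reachability is a complete preorder, so some vertex reaches all the others. □

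The next proof starts from the usual argument that a constant-sum voting game without a vetoer has Nakamura number three (see Freixas and Kurz, 2017, Lemma 3).

**Property 4.2 (crossing).** Suppose no singleton is stable. If f never takes the value ⊥ and g never takes the value ⊤, then f reaches g in at most three steps.

**Proof.** Since S ⊵ ∅, there is an inclusion-minimal D with D ⊵ S∖D. If D is empty, then f ≽ g by (M).

Otherwise choose d ∈ D, and split S into S∖D, D∖{d} and {d}. Each part E satisfies S∖E ⊵ E. For the first part this is the choice of D. For the second it follows from minimality and (C). For the third it holds because {d} is not stable.

By (C) and Property 4.1, the parts can be named A₁, A₂, A₃ so that A₁ ⊵ A₂ and A₂ ⊵ A₃. Consider the acts:

| | A₁ | A₂ | A₃ |
|---|---|---|---|
| h₁ | ⊤ | ⊥ | ⊥ |
| h₂ | g | ⊤ | ⊥ |

The comparisons A₂ ∪ A₃ ⊵ A₁, A₁ ⊵ A₂ and A₂ ⊵ A₃ give f ≽ h₁ ≽ h₂ ≽ g. □

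It remains to find which acts reach an act with support S. The difficulty is that, on a short scale, a state used to pay for an exchange may drop out of the support.

Call s *charged* in f if ⊥ < c < f(s) for some c ∈ X. To *discharge* s is to lower its consequence to such a c. A state with consequence ⊤ is charged, because |X| ≥ 3. When q = 0, put C = S and R = ∅.

**Property 4.3 (spreading).** If some state of C is charged in f, then f reaches an act with support S in at most 3|C| − 2 steps.

**Proof.** Draw an arc s → t between distinct states of C when {s} ⊵ {t}. This graph is semicomplete. Call E ⊆ C *closed* if no arc goes from E to C∖E.

Given a simple path s₁, …, sⱼ with s₁ charged, we can *run along* it: for i = 1, …, j−1, discharge sᵢ and set sᵢ₊₁ to ⊤. After these j−1 steps, the whole path lies in the support and sⱼ is charged.

Start at the given charged state, and run along a path through the set E of states reachable from it. Then discharge the last state and set R to ⊤. This is allowed because {s} ⊵ R for all s ∈ C. After |E| steps, the support contains E ∪ R, and E is nonempty and closed.

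Suppose now that E is any nonempty closed set other than C, and that the support contains E ∪ R. We show how to enlarge E.

The set C∖E is a nonempty proper subset of C, so it is not stable. Hence E ∪ R ⊵ {s} for some s ∈ C∖E. Choose an inclusion-minimal D ⊆ E ∪ R for which D ⊵ {s} holds for *some* s ∈ C∖E, and fix such an s.

No d ∈ E ∪ R satisfies {d} ⊵ {s}. For d ∈ E this is closedness, and for d ∈ R it follows from the stability of C. Since E is nonempty, (M) also excludes D = ∅. Thus |D| ≥ 2, and we can choose distinct d, d′ ∈ D with {d′} ⊵ {d}.

Let F be the set of states reachable from s within C∖E. Proceed as follows.

1. Lower D to ⊥ and set s to ⊤.
2. Run along a path from s through F. Let t be its last state.
3. Discharge t and set D∖{d} to ⊤. This is allowed because t ∈ C∖E, so minimality gives {t} ▷ D∖{d}.
4. Discharge d′ and set d to ⊤.

The support now contains E ∪ F ∪ R, and E ∪ F is closed. This took |F| + 2 ≤ 3|F| steps. Repeat until E = C. If the initial set had e ≥ 1 states, the total is at most e + 3(|C| − e) ≤ 3|C| − 2. □

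### 4.2 ACTS THAT CANNOT CLIMB

**Definition.** Let q ≥ 1. An act (u,r) is *bottom* if u is constantly ⊥. It is *low* if there is k ∈ C such that:

- u(k) = ⊥⁺, and u = ⊥ on the rest of C;
- {y} ▷ {k} ∪ supp r′ for every y ∈ C∖{k} and every r′ with r ≽\* r′.

It is *free* if it is neither bottom nor low. *Top* and *high* acts are the acts that become bottom and low when X is reversed. When q = 0, every act is called free.

The definition refers only to the closure on the smaller set R, and Section 7 gives an efficient test. It implies {y} ▷ {k} for every other y ∈ C. So k is unique, and is the same for low and high acts.

**Property 4.4.** Let f = (u,r) be bottom or low, and let f ≽\* g = (v,r′). Then one of the following holds:

- v = u, r ≽\* r′, and g is of the same kind as f;
- f is low and g is bottom.

**Proof.** It suffices to treat one step f ≽ g. If f is bottom, apply Property 3.2.

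Let f be low, so that [f > g] ⊆ {k} ∪ supp r. If v(y) > ⊥ for some y ∈ C∖{k}, then (M) gives {k} ∪ supp r ⊵ {y}, contrary to the definition. So v = ⊥ on C∖{k}. Property 3.2 then excludes v(k) > ⊥⁺. Hence either g is bottom, or v = u and r ≽ r′. In the latter case every act reached from r′ is reached from r, so g is low. □

**Property 4.5.**

(a) For n ≥ 1, a free act reaches an act with support S in at most 3n − 1 steps.

(b) If f ≽\* g, then f reaches, in at most 3n steps, an act whose support contains supp g.

**Proof.** We use induction on n. Statement (b) is trivial for n = 0.

(a) If q = 0, then S is not stable, so ∅ ⊵ {s} for some s. Set s to ⊤ and apply Property 4.3.

Let q ≥ 1 and let (u,r) be free. If a state of C is charged, apply Property 4.3. Otherwise u takes only the values ⊥ and ⊥⁺, and takes ⊥⁺ at least once.

If it does so at two states, name them s and t with {s} ⊵ {t}. Lower s to ⊥, set t to ⊤, and apply Property 4.3.

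Suppose it does so only at k. As the act is not low, there are y ∈ C∖{k} and r′ such that r ≽\* r′ and {k} ∪ supp r′ ⊵ {y}. By (b) on R and (M), we may assume that r reaches r′ in at most 3|R| steps. Move to (u,r′). Then lower {k} ∪ supp r′ to ⊥ and set y to ⊤. With Property 4.3, the total is at most 3|R| + 1 + 3|C| − 2 = 3n − 1.

(b) If f is free, use (a). Otherwise use Property 4.4. In its first case apply the induction hypothesis on R. In its second case f ≻ g, by Property 3.2. □

## 5 FROM CHAINS OF PREFERENCES TO POSSIBILITY THEORY

### 5.1 GETTING THE CLOSURE

**Theorem 1.** Let S be finite, let ⊵ satisfy (C) and (M), and let X be a bounded chain with at least three elements.

1. If q = 0, all acts are equivalent under ≽\*.
2. If q ≥ 1 and |C| = 1, then (u,r) ≽\* (v,r′) iff u > v, or u = v and r ≽\* r′.
3. If q ≥ 1 and |C| ≥ 2, call an act *central* when it is not bottom, low, high or top. The acts fall into five zones, ordered as

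   bottom < low < central < high < top,

   where the low and high zones may be empty. Each act is strictly preferred, under both ≽ and ≽\*, to every act of a lower zone. The central acts form a single equivalence class. Within any other zone all acts have the same u, and (u,r) ≽\* (u,r′) iff r ≽\* r′.

**Proof.** (1) By Property 4.5, any f reaches an act that avoids ⊥. By duality, any g is reached from an act that avoids ⊤. Property 4.2 joins these two acts.

(2) By Property 3.2, the consequence on C cannot increase along a chain. Any decrease can be made in one step, and a chain with constant u is a chain on R.

(3) Bottom and low acts take the value ⊥ somewhere in C, whereas high and top acts do not. So the five zones are disjoint.

By Property 4.4, no chain leaves the bottom zone, or the union of the bottom and low zones. By duality, no chain enters the top zone, or the union of the high and top zones, from outside. Thus no chain moves to a higher zone. Completeness gives the strict preferences between zones.

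A chain between two acts of one zone therefore stays in that zone. Outside the central zone it has constant u, and Property 3.2 applies.

Finally, a central act is free, and remains free when X is reversed. No singleton is stable, since C is the smallest nonempty stable event. So the argument for (1) joins any two central acts. □

**Example (continued).** For the probabilities 4/9, 3/9, 2/9, the layers are {s₁,s₂} and {s₃}. The only low act is (0,1,0). There are nine classes, in increasing order:

(0,0,0), (0,0,1), (0,0,2), (0,1,0), the 19 central acts, (2,1,2), (2,2,0), (2,2,1), (2,2,2).

In general, in case (3) with |X| = m finite, the central class contains a fraction at least $1-4m^{-|C|}$ of all acts. This collapse does not depend on indifferences. If no two distinct disjoint events are tied, the central class is a strongly connected tournament. Every such tournament with at least three vertices has a Hamiltonian cycle (Camion, 1959), so all central acts then lie on one cycle of strict preferences.

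### 5.2 GETTING THE POSSIBILITY-DRIVEN RELATION

**Definition.** The *signature* σ(f) is the word obtained by reading C₁, …, C_q in order.

- For a layer with one state, write the consequence of f there.
- For a larger layer, write ⊥ if f is constantly ⊥ on it, and ⊤ if f is constantly ⊤ on it. Otherwise write ∗ and stop.

Signatures are compared lexicographically, with ⊥ < ∗ < ⊤.

**Definition.** An act is *marginal* if its signature ends in ∗ and, on that layer, either:

- it equals ⊥⁺ at one state and ⊥ at all the others; or
- it equals ⊤⁻ at one state and ⊤ at all the others.

**Theorem 2.** Under the assumptions of Theorem 1, let Π be the canonical possibility measure of ⊵.

1. For all acts, $f\succeq_\Pi^* g$ iff σ(f) ≥ σ(g).
2. For all acts, σ(f) > σ(g) implies f ≻\* g.
3. If neither f nor g is marginal, then

$$f\succeq^* g\iff f\succeq_\Pi^* g .$$

In particular, the two closures are identical when X is dense, for instance when X = [0,1].

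**Proof.** We show by induction on q that a larger signature gives strict preference, and that non-marginal acts with equal signatures are equivalent. The case q = 0 is Theorem 1(1). If |C| = 1, apply Theorem 1(2) and the induction hypothesis.

Let |C| ≥ 2. The first letter is ⊥ on the bottom zone, ⊤ on the top zone, and ∗ on the three zones between them. So acts with different first letters are ordered as claimed. If both first letters are ⊥, or both are ⊤, apply the induction hypothesis on R. If both are ∗ and neither act is marginal, both acts are central and hence equivalent.

The relation Π(A) ≥ Π(B) has the same layers as ⊵. Any two states of one layer are tied under it, so a layer with at least two states gives no low or high acts. The same induction therefore proves (1), with no exception for marginal acts. Statement (3) follows. □

Three consequences are necessary. With two, the lifting of a probability P ranks acts by P([f = ⊤]) and is already transitive. For three equally likely states it strictly prefers a bet on two states to a bet on the third, although these bets have the same signature.

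## 6 LINK WITH NONMONOTONIC REASONING AND STABLE BELIEF

Let b_A be the bet that gives ⊤ on A and ⊥ elsewhere. No such bet is marginal.

**Property 6.1.** For disjoint A and B, b_A ≽\* b_B iff Π(A) ≥ Π(B).

**Proof.** If A ∪ B meets no layer, the signatures coincide and both possibilities are zero. Otherwise consider the first layer that it meets. All earlier letters are ⊥. If both events meet this layer, both signatures end there with ∗. If only one does, its letter is ∗ or ⊤, while the other letter is ⊥. Apply Theorem 2. □

The possibility ordering can thus be recovered from the closure. Following Dubois et al. (1997), say that B is inferred from A when $b_{A\cap B}\succ^* b_{A\setminus B}$. By Property 6.1 this means Π(A ∩ B) > Π(A∖B). Such an inference satisfies rational monotony and the rules of system P, with reflexivity restricted to Π(A) > 0 (Benferhat et al., 1992). Rational monotony was a separate axiom in the 1997 paper. After closure it holds for every uncertainty relation.

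Now let P be a positive probability and λ ≥ 1, and put A ⊵ B iff λP(A) ≥ P(B). The case λ = 1 is the ordinary probabilistic lifting. An event K is stable iff P({s}) > λP(S∖K) for all s ∈ K. Equivalently,

$$P(K\mid E)>\frac{\lambda}{1+\lambda}\quad\text{for every event } E \text{ that meets } K,$$

since the least favourable E have the form {s} ∪ (S∖K).

This is Leitgeb's notion of stability, which he introduced to reconcile probability with deductively closed belief (see Mierzewski, 2025, for its relation to comparative probability). Here it is derived from choices between acts. The closure strictly prefers a bet on B to a bet on its complement exactly when B contains the smallest nonempty stable event. For λ = 1, all layers are singletons exactly when P is big-stepped in the sense of Benferhat et al. (1999).

**Property 6.2.** The closure satisfies the sure-thing principle iff every layer is a singleton.

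**Proof.** If every layer is a singleton, the closure is lexicographic and satisfies the principle.

Otherwise take the first larger layer, and consider acts that agree outside it. By Theorem 1(2) we may assume that this layer is C. Choose y ∈ C different from the state k of Section 4.2, if k exists, and choose c with ⊥ < c < ⊤. Let f and g equal c at y, with f = ⊤ and g = ⊥ on the rest of C. Both are central, hence equivalent. Replacing their common consequence c by ⊤ makes the first act top and leaves the second in a lower zone. □

Since ≽ always satisfies the sure-thing principle, this contains, for monotone relations, the known fact that a transitive lifting is lexicographic (Fishburn, 1975; Fargier and Perny, 1999).

## 7 THE LENGTH OF CHAINS

There are exponentially many acts, so the collapse might have required very long chains. It does not.

**Theorem 3.** Under the assumptions of Theorem 1:

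1. If f ≽\* g, then f reaches g in at most 6n + 1 steps.
2. For every n ≥ 2 and every such X, there is a probability for which some pair with f ≽\* g needs at least 2n − 3 steps.
3. Whether f ≽\* g can be decided with O(n²) comparisons of events.

**Proof.** (1) If q = 0 or both acts are central, the chain in the proof of Theorem 1 has at most (3n−1) + 3 + (3n−1) steps. In every other case, either f ≻ g, or the acts agree on C and induction on R applies.

(2) Give state j probability $2^{-j}$ for j < n, and give state n probability $2^{-(n-1)}$. There is a single layer. So the bet on {n} reaches the bet on S∖{n}, by some chain f₀, …, f_ℓ.

For 2 ≤ j ≤ n, the event {j, …, n} is exactly as probable as state j−1, and less probable than any earlier state. By induction, supp fᵢ ⊆ {n−i, …, n}. Hence fᵢ(1) = ⊥ for i ≤ n−2. Dually, fᵢ(1) = ⊤ for i ≥ ℓ−n+2. Therefore ℓ ≥ 2n−3.

(3) List all states along a path of the graph {s} ⊵ {t}, using Property 4.1. No arc enters a stable event from outside, so stable events are initial segments of this list. Testing all initial segments finds the layers with O(n²) comparisons.

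To recognize low acts, we maintain a list 𝒲(f) of supports of acts reached from f, such that every support reached from f is contained in a member. For an empty state space take {∅}. By Properties 3.2, 4.4 and 4.5, for f = (u,r) we may take

- 𝒲(f) = {S} if f is free;
- 𝒲(f) = 𝒲(r) if f is bottom;
- 𝒲(f) = {R} ∪ { {k} ∪ W : W ∈ 𝒲(r) } if f is low.

Each list has at most n+1 members. By (M), the condition defining a low act need only be tested on the members of 𝒲(r). This takes at most |C|(n+1) comparisons. Working from the last layer to the first takes O(n²) in total. High acts are recognized dually, and Theorem 1 then decides the comparison. □

For equally likely states the chains are much shorter, and their length can be found up to an additive constant.

**Theorem 4.** Let S consist of n ≥ 2 equally likely states, and let X = {0, …, M} with M ≥ 2. Let φ ∈ (1,2) solve $\varphi^{-1}+\dots+\varphi^{-M}=1$. The largest number of steps needed to go from one central act to another lies between

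$$2\log_\varphi n-6\quad\text{and}\quad 2\log_\varphi n+11 .$$

For three consequences, φ is the golden ratio.

**Proof.** Put $w(h)=\sum_{i=1}^h\varphi^{-i}$ and $V(f)=\sum_s w(f(s))$. Then w(M) = 1, and φw(h) = 1 + w(h−1) for h ≥ 1. Also |supp f|/2 ≤ V(f) ≤ |supp f|.

If f ≽ g, at least as many states fall as rise. Hence

$$V(g)\le\sum_{s\in[f>g]}\bigl(1+w(f(s)-1)\bigr)+\sum_{s\in[f=g]}w(f(s))\le\varphi V(f).$$

Equality holds when the whole support falls by one level and equally many other states rise to M.

*Upper bound.* There is a single layer. A central act reaches in one step a bet on a single state, for which V = 1. Repeat the equality step while the support has at most n/2 states. As V ≤ n, this stops within log_φ n steps.

Now choose disjoint A and B of size ⌊n/2⌋, with A in the support. Lower A to 0 and set B to M. Then lower B to 1 and set A to M. If a state lies outside A ∪ B, set it to M while lowering one state of A to 1. Support S has been reached in at most log_φ n + 4 steps. The dual construction and Property 4.2 give the bound.

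*Lower bound.* The case n = 2 is trivial. For n ≥ 3, take a chain f₀, …, f_ℓ from a bet on one state to a bet on all states but one. Let i ≥ 1 be the first index with |supp fᵢ| ≥ n/2. Then $\varphi^i\ge V(f_i)\ge n/4$.

The act fᵢ₋₁ is 0 on more than n/2 states. So the dual inequality, applied backwards from f_ℓ, gives $\varphi^{\ell-i+1}>n/2$. Hence $\varphi^{\ell+1}>n^2/8$. Since φ is at least the golden ratio, φ⁵ > 8, and the bound follows. □

## 8 CONCLUSION

Dubois, Fargier and Prade reached possibility theory by requiring strict preference to be transitive. One reaches it again by allowing every complete monotone uncertainty relation and removing the cycles afterwards. Except on marginal acts, the closure remembers only the stable events.

**Example.** Their Condorcet cycle uses six states, three of probability 2/9 and three of probability 1/9. The only nonempty stable event is S. The least likely states are tied, so no act is low or high. On any bounded scale with at least three consequences, the closure therefore has exactly three classes: the constant act ⊤, the constant act ⊥, and all the other acts.

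Two restrictions should be kept in mind. The closure is taken over all acts, as in Savage's theory, and closure within a small menu may discriminate more. Also, chains may use indifferences. When events are tied, the closure of strict preference alone can be smaller, and our arguments do not describe it, because they rely on completeness. Determining it for probabilities with ties is a natural next question.
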